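# Keeping Up with Your Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to search algorithms differ in how they divide roll-ins and roll-outs between a reference policy and the learned policy. Their regret bounds usually concern the average of all learned policies, yet implementations keep only the latest one. For which divisions is that safe?

We show that there is exactly one: draw $p$ uniformly from $[0,1]$, and let the learner act at each step with probability $p$. This scheme has a last-iterate guarantee on every problem. Under any other, gradient descent can fall behind a realizable teacher infinitely often, whatever its step sizes, and no efficient conservative learner avoids this unless PPAD = FP. We also classify all schemes by the complexity of their fixed points. With a separate classifier per step, five of the six standard roll-in/roll-out pairs are easy. The sixth, LOLS, is PPAD-complete with only three steps.

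## 1 Introduction

Learning to search trains a policy for structured prediction with the help of a reference policy, or teacher. Each round has three parts:

1. roll in to a state;
2. try each action there and roll out to measure its cost;
3. update a cost-sensitive classifier.

Chang et al. (2015) compared six ways of assigning the roll-in and roll-out to the teacher, the learner, or a mixture. Their algorithm LOLS rolls in with the learner and rolls out with the mixture. They prove a regret bound for the averaged policy, and remark that the most recent policy can be kept in its place. We ask: *under which roll-in/roll-out schemes does the most recent policy keep up with the teacher?*

Earlier work examines the last iterate of particular algorithms. Cheng and Boots (2018) show that AggreVaTe (Ross and Bagnell, 2014) converges when a stability constant is below one and can diverge otherwise, and they stabilize it by regularization. Cheng et al. (2020) and Li and Zhang (2022) show that low dynamic regret is PPAD-hard, in a general online model and in online imitation learning respectively. SEARN (Daumé III et al., 2009) and LOKI (Cheng et al., 2018) obtain a good final policy by changing the training procedure over time. These results leave open whether some fixed scheme is free of the difficulty.

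Section 2 defines the space of all schemes in which a random set of steps is given to the learner. Section 3 shows that exactly one of them keeps up with the teacher, with no stability assumption. It also shows that finding a fixed point of any given scheme is either polynomial or PPAD-complete. Section 4 characterizes the good schemes when each step has its own classifier.

Our tools come partly from cooperative game theory. The weights of the winning scheme are those of the Shapley (1953) value, in the integral form of Owen (1972). Its objective is the potential of Hart and Mas-Colell (1989), and the equivalence of (i) and (ii) in Theorem 4 is in essence their characterization. Our telescoping schemes correspond to the random-order values of Weber (1988). Theorem 6 parallels the characterizations of cost-sharing rules with pure equilibria by Chen et al. (2010) and Gopalakrishnan et al. (2014). Shapley values over time steps have also been used for credit assignment (Li et al., 2026).

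To our knowledge, the last-iterate characterization, the hidden-teacher construction behind it, and the two complexity dichotomies are new. The paper is theoretical and reports no experiments.

## 2 Learning to Search with a Scheme

Fix a horizon $T\ge2$ and write $[T]=\{1,\dots,T\}$. A *problem* has a distribution over inputs $x$, a set of $K$ actions, a loss $\ell(x,a_1,\dots,a_T)\in[0,1]$, a teacher $\rho$, and a finite class $\Pi$ of deterministic policies. The state at step $t$ is $(x,a_1,\dots,a_{t-1})$. The expected loss of a policy is $J(\pi)$. Learned policies lie in $\operatorname{co}\Pi$, the mixtures that draw a member of $\Pi$ afresh at every state. A problem is *realizable* if $\rho\in\Pi$. The teacher need not be optimal.

For $S\subseteq[T]$, let $J_S(\pi)$ be the expected loss when $\pi$ acts at the steps in $S$ and $\rho$ acts at the others. For $t\in S$, let $J_S^t(\pi;\sigma)$ be the same quantity with $\sigma$ acting at step $t$.

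**Definition 1.** A *scheme* $w$ gives, for each step $t$, a distribution $w_t$ on the sets $S\subseteq[T]$ that contain $t$.

To make an example at step $t$, we draw $S\sim w_t$, and then roll in and out with the learner on $S$ and the teacher elsewhere. When the current policy is $\pi$, the expected cost of a candidate $\sigma$ is

$$C_t(\sigma\mid\pi)=\sum_{S\ni t}w_t(S)J_S^t(\pi;\sigma),\qquad C=\sum_tC_t .$$

Put $\operatorname{gap}(\pi)=C(\pi\mid\pi)-\min_{\sigma\in\Pi}C(\sigma\mid\pi)$. A *fixed point* is a policy in $\operatorname{co}\Pi$ with gap zero.

The *uniform scheme* draws $p$ uniformly from $[0,1]$ and puts each step other than $t$ in $S$ independently with probability $p$. Thus

$$w_t(S)=\int_0^1p^{|S|-1}(1-p)^{T-|S|}\,dp=\frac{(|S|-1)!\,(T-|S|)!}{T!}.\tag{1}$$

For a function $v$ on subsets of $[T]$, let $D_t(v)=\sum_{S\ni t}w_t(S)\,(v(S)-v(S\setminus t))$ and $D=\sum_tD_t$.

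**Definition 2.** A scheme is

- *telescoping* if $D(v)=v([T])-v(\emptyset)$ for all $v$;
- *symmetric* if $w_t(S)$ has the same value $\mu(S)$ for all $t\in S$;
- *reversible* if $\prod_{i=1}^kw_{t_i}(S_i)=\prod_{i=1}^kw_{t_{i+1}}(S_i)$ whenever $t_{k+1}=t_1$ and $t_i,t_{i+1}$ are distinct members of $S_i$ for each $i$.

The last condition is modeled on Kolmogorov's criterion for Markov chains. Every symmetric scheme satisfies it.

Since $J^t_S(\pi;\rho)=J_{S\setminus t}(\pi)$, we have

$$C(\pi\mid\pi)-C(\rho\mid\pi)=D\big(S\mapsto J_S(\pi)\big).\tag{2}$$

For a telescoping scheme this gives

$$J(\pi)-J(\rho)=\operatorname{gap}(\pi)+\varepsilon_{\rm class}(\pi),\qquad \varepsilon_{\rm class}(\pi)=\min_{\sigma\in\Pi}C(\sigma\mid\pi)-C(\rho\mid\pi).\tag{3}$$

On realizable problems, $\varepsilon_{\rm class}\le0$.

**Tables and learners.** In a *table problem*, each state has one of finitely many feature values $f$, and $\Pi$ contains all maps from feature values to actions. Then $C(\sigma\mid\pi)=\sum_{f,a}\sigma(a\mid f)\,c_f(a)$, where $c_f(a)$ is the expected total cost of action $a$ on the examples with feature value $f$. The problem is *untied* if each feature value occurs at only one step.

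A *learner* for table problems is a deterministic algorithm. It starts from a given policy $\pi_1$. In round $n$ it sees the relative costs $c_f(a)-\min_{a'}c_f(a')$ generated by $\pi_n$, and it outputs $\pi_{n+1}$. This models cost-sensitive training without sampling noise.

The learner is *conservative* if it leaves $\pi_1(\cdot\mid f)$ unchanged until that distribution has had positive relative cost at $f$. An example is *gradient descent*, which sets $\pi_{n+1}$ to the Euclidean projection of $\pi_n-\gamma_nc$ onto $\operatorname{co}\Pi$. The step sizes $\gamma_n\ge0$ may depend on everything the learner has seen.

**Definition 3.** A learner *keeps up* if $\limsup_nJ(\pi_n)\le J(\rho)$ on every realizable table problem, from every $\pi_1\in\Pi$. It keeps up *efficiently* if, in addition, round $n$ takes time polynomial in $n$ and the problem size, and the number of rounds with $J(\pi_n)>J(\rho)+\epsilon$ is polynomial in the problem size and $1/\epsilon$.

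In computational statements, $T$ and $w$ are fixed, all numbers are rational, and problems are listed explicitly.

For general classes and sampled data we use Algorithm 1, whose update is that of conservative policy iteration (Kakade and Langford, 2002). With $\beta=1$ it runs the uniform scheme.

> **Algorithm 1: Learning to search with a uniform mixture**
>
> **Require:** $\pi_1\in\operatorname{co}\Pi$, $\beta\in[0,1]$, tolerances $\tau_n>0$, confidence $\delta$.
>
> For $n=1,2,\dots$:
>
> 1. Repeat $m_n=\lceil 2T^2\tau_n^{-2}\ln(4n^2|\Pi|/\delta)\rceil$ times:
>    - Draw $x$. With probability $\beta$ draw $p\sim U[0,1]$, and otherwise set $p=1$.
>    - Make one example at each step, rolling in and out with the per-state mixture $p\pi_n+(1-p)\rho$.
> 2. Let $\hat C(\sigma)$ be the total cost of $\sigma$ on these examples, divided by $m_n$. Find a minimizer $\sigma_n\in\Pi$.
> 3. Round $(\hat C(\pi_n)-\hat C(\sigma_n)-\tau_n)_+$ down to a multiple of $\tau_n$, and call the result $g_n$.
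> 4. Set $\pi_{n+1}=(1-\alpha_n)\pi_n+\alpha_n\sigma_n$, where $\alpha_n=g_n/(2T^2)$.

## 3 Theoretical Analysis

Table 1 shows which properties the familiar schemes have. We first describe the two ways in which a scheme can fail.

| Roll-in / roll-out | Set $S$ at step $t$ | Telescoping | Symmetric | Reversible |
|---|---|---|---|---|
| reference / reference | $\{t\}$ | no | yes | yes |
| reference / mixture | $\{t\}$ or $[t,T]$ | no | no | yes |
| reference / learned | $[t,T]$ | yes | no | yes |
| learned / reference (AggreVaTe) | $[1,t]$ | yes | no | yes |
| learned / mixture (LOLS) | $[1,t]$ or $[T]$ | no | no | **no** |
| learned / learned | $[T]$ | no | yes | yes |
| per-state mixture, fixed $p$ | independent steps | no | yes | yes |
| **uniform** | Equation (1) | **yes** | **yes** | **yes** |

*Table 1.* Here $T\ge3$, and a mixture picks its first set with probability $\beta\in(0,1)$. In rows 2–4, the set $S$ lies on one side of $t$, so both products in Definition 2 vanish. For LOLS, $w_1(\{1,2\})\,w_2([T])=0$, whereas $w_2(\{1,2\})\,w_1([T])=\beta(1-\beta)$.

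### 3.1 The *Bad* Schemes

**A scheme that does not telescope can get stuck.**

**Theorem 1.** *The largest value of $J(\pi)-J(\rho)$ at a fixed point of a realizable problem is*

$$\kappa(w)=\max\{v([T])-v(\emptyset):\ 0\le v\le1,\ D(v)\le0\}.$$

*It is attained by a deterministic policy on a table problem. It is zero if and only if $w$ telescopes. For LOLS,*

$$\kappa=\frac{(1-\beta)T}{\beta+(1-\beta)T}.$$

*Proof.* At a fixed point, (2) shows that $v(S)=J_S(\pi)$ is feasible. Conversely, given a feasible $v$, take one input, one feature value and actions $\{0,1\}$. Let the teacher play $0$, and let the loss be $v(\{t:a_t=1\})$. By (2), the policy that always plays $1$ is a fixed point.

A telescoping scheme clearly has $\kappa=0$. If $\kappa=0$, shifting and scaling show that $D(v)=0$ implies $v([T])=v(\emptyset)$ for all real $v$. So $v([T])-v(\emptyset)$ is a constant multiple of $D(v)$. Taking $v(S)=|S|$ shows that the constant is one.

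For LOLS, write $z=v([T])-v(\emptyset)$. Then

$$D(v)=\beta z+(1-\beta)\sum_t\big(v([T])-v([T]\setminus t)\big)\ge\beta z+(1-\beta)T(z-1),$$

with equality when $v(\emptyset)=0$ and every $v([T]\setminus t)=1$. ∎

With $\beta=1/2$, LOLS can therefore rest at loss $T/(T+1)$ although its class contains a teacher of loss zero. This is compatible with the bound of Chang et al., whose approximation term is large on this problem.

**A telescoping scheme that is not symmetric can oscillate.**

**Theorem 2.** *Let $w$ be telescoping but not symmetric.*

*(a) There is a constant $\epsilon_w>0$ with the following property. For every step-size rule, there are a realizable table problem with three actions and a start $\pi_1\in\Pi$ on which gradient descent has $J(\pi_n)\ge J(\rho)+\epsilon_w$ in a set of rounds of upper density at least $1/3$.*

*(b) If some conservative learner keeps up efficiently, then PPAD = FP.*

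Matching the teacher looks easier than reaching a fixed point, because it asks for low regret against a single policy. The proof removes this difference by hiding the teacher. For any symmetric two-player game, we build problems that show the learner identical costs, with each strategy of the game serving as the teacher in one of them. A learner that keeps up on all of them solves the game.

### 3.2 Last-Iterate Guarantees

Let $H_T=\sum_{k=1}^T1/k$. The gap below is that of the scheme used by Algorithm 1.

**Theorem 3.** *On every problem and for every $\beta$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{n=1}^\infty\big(\operatorname{gap}(\pi_n)-3\tau_n\big)_+^2\le4T^2H_T .$$

In particular, $\operatorname{gap}(\pi_n)\to0$ if $\tau_n\to0$. Together with Section 3.1, this leads to our main result.

**Theorem 4.** *For every scheme $w$, the following are equivalent.*

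*(i) $w$ is the uniform scheme.*

*(ii) $w$ is telescoping and symmetric.*

*(iii) Gradient descent keeps up under some step-size rule.*

*If PPAD ≠ FP, they are also equivalent to:*

*(iv) Some conservative learner keeps up efficiently.*

We make three remarks.

1. Take $\beta=1$ and $\tau_n=\epsilon/6$. By (3), all but $16T^2H_T/\epsilon^2$ policies of an infinite run satisfy $J(\pi_n)\le J(\rho)+\varepsilon_{\rm class}(\pi_n)+\epsilon$. This needs neither realizability nor a stability condition.

2. The term $\varepsilon_{\rm class}(\pi)$ is negative whenever some member of $\Pi$ has lower roll-out cost than the teacher. A fixed point of the uniform scheme beats the teacher by exactly that margin.

3. The negative results concern the latest policy of a learner that sees only costs. By (2), a no-regret learner still has a good *averaged* policy under any telescoping scheme. A good iterate can then also be selected by validation.

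Chang et al. ask whether their combined guarantee, against the teacher and against one-step deviations, has an analogue for SEARN. We obtain one for SEARN's per-state mixing, provided $p$ is drawn as in Algorithm 1 instead of following SEARN's schedule. Let $C^{\rm u}$ and $C^{\rm o}$ be the costs of the uniform and learned/learned schemes, so that Algorithm 1 uses $C=\beta C^{\rm u}+(1-\beta)C^{\rm o}$. The counterpart of their asymptotic gap is

$$T\delta_{\rm class}(\pi)=\min_{\sigma\in\Pi}C(\sigma\mid\pi)-\beta\min_\sigma C^{\rm u}(\sigma\mid\pi)-(1-\beta)\min_\sigma C^{\rm o}(\sigma\mid\pi),$$

where the last two minima range over all policies.

**Corollary 1.** *If $\tau_n\to0$, then with probability at least $1-\delta$,*

$$\beta\big(J(\pi_n)-J(\rho)\big)+(1-\beta)\sum_t\Big(J(\pi_n)-\min_{\sigma\in\Pi}J^t_{[T]}(\pi_n;\sigma)\Big)\le T\delta_{\rm class}(\pi_n)+o(1).$$

*Proof.* By (2), the first difference is at most $C^{\rm u}(\pi_n\mid\pi_n)-\min_\sigma C^{\rm u}(\sigma\mid\pi_n)$. The sum is at most the same expression for $C^{\rm o}$. So the left side is at most $\operatorname{gap}(\pi_n)+T\delta_{\rm class}(\pi_n)$, and Theorem 3 applies. ∎

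### 3.3 Hardness of fixed points

We now allow an arbitrary algorithm that is given the whole problem. Even then, LOLS may have no deterministic policy to settle on.

Take $T=3$ and $\beta=1/2$. Let the policies be bit strings, as in the lower bound of Chang et al., and let the teacher be $000$.

| output | 000 | 010 | 100 | 110 | 001 | 011 | 101 | 111 |
|---|---|---|---|---|---|---|---|---|
| $6\ell$ | 4 | 2 | 4 | 6 | 0 | 1 | 1 | 0 |

Step 3 always prefers $1$. Step 1 is indifferent under reference roll-outs, so it prefers to agree with step 2. At step 2, the two roll-outs sum to $4$ and $3$ when $a_1=0$, and to $5$ and $6$ when $a_1=1$. So step 2 prefers to disagree with step 1. Single-step updates follow the cycle $001\to011\to111\to101\to001$.

Randomized fixed points exist by Brouwer's theorem. Let $\mathrm{FIX}(w)$ be the task of finding a policy with gap at most $\epsilon$, given a realizable table problem and $1/\epsilon$ in unary.

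**Theorem 5.**

*(a) $\mathrm{FIX}(w)$ is solvable in polynomial time if $w$ is symmetric, and is PPAD-complete otherwise.*

*(b) On untied problems, $\mathrm{FIX}(w)$ is solvable in polynomial time if $w$ is reversible, and is PPAD-complete otherwise.*

*(c) Every realizable untied problem has a deterministic fixed point if and only if $w$ is reversible.*

*The negative statements hold with three actions.*

So on untied problems LOLS is easy at $\beta=0$ and $\beta=1$, and PPAD-complete at every rational $\beta$ in between, for each $T\ge3$. The snake-in-the-box bound of Chang et al. applies to local search for an exact local optimum, and needs a growing horizon. Theorem 5 applies to all algorithms, to approximate fixed points, and to a constant horizon.

## 4 Separate Classifiers

On untied problems, more schemes have good fixed points. Take an ordered partition of $[T]$ into blocks, and weights $\omega_t>0$. Start from $S=[T]$. Repeatedly find the last block that meets $S$, and delete from $S$ one of their common elements, with probability proportional to its weight. Let $w_t(S)$ be the probability that this process reaches $S$ and then deletes $t$. We call $w$ a *weighted Shapley scheme*, after the values of Kalai and Samet (1987).

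**Theorem 6.** *A scheme is a weighted Shapley scheme if and only if, on every realizable untied problem, a deterministic fixed point exists and every fixed point has $J(\pi)\le J(\rho)$.*

Singleton blocks in time order give AggreVaTe. In reverse order they give reference roll-in with learned roll-out, as in policy search by dynamic programming (Bagnell et al., 2003). One block with equal weights gives the uniform scheme. By Theorem 4, it is the only member of the family under which gradient descent keeps up when steps may share a classifier.

## 5 Proofs of Main Results

**Lemma 1.** *Let $w$ be symmetric and put $P(\pi)=\sum_{S\ne\emptyset}\mu(S)J_S(\pi)$. Suppose $\pi$ and $\sigma$ are within total variation distance $R$ at every state. Then for $\alpha\in[0,1]$,*

$$P\big(\pi+\alpha(\sigma-\pi)\big)\le P(\pi)+\alpha\big(C(\sigma\mid\pi)-C(\pi\mid\pi)\big)+\alpha^2T^2R^2 .$$

*Proof.* Give each step $t\in S$ its own parameter $\alpha_t$. Then $J_S$ is multilinear in these parameters, and its $t$-th partial derivative at zero is $J_S^t(\pi;\sigma)-J_S(\pi)$. Summing with the weights $\mu(S)=w_t(S)$ gives the linear term.

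A mixed partial derivative integrates the loss against a signed measure of total mass zero and $\ell_1$ norm at most $(2R)^2$. So it is at most $2R^2$. Since $\sum_S\mu(S)|S|=\sum_t\sum_{S\ni t}w_t(S)=T$, the second derivative of $P$ in $\alpha$ is at most $2R^2\sum_S\mu(S)|S|^2\le2R^2T^2$. ∎

**Lemma 2 (hidden teacher).** *Let $w$ be telescoping but not symmetric. There is $\lambda>0$, depending only on $w$, such that the following holds. For every $K\ge2$ and $G\in[-1,1]^{K\times K}$, there are realizable table problems $\mathcal P_1,\dots,\mathcal P_K$ with one input, action set $[K]$, and feature values "main" and "aux". Let $\pi_y$ play the distribution $y$ at main and action $1$ at aux. In every $\mathcal P_j$:*

- *the costs generated by $\pi_y$ are constant at aux, and equal $\lambda Gy$ plus a constant at main;*
- *$J(\pi_y)-J(\rho)=\lambda\big(y^\top Gy-(Gy)_j\big)$.*

*Proof.* For $t\in R\subseteq[T]$, put $\hat w_t(R)=\sum_{S\supseteq R}w_t(S)$. Choose an inclusion-maximal set $R$ on which symmetry fails, and $t,u\in R$ with $w_t(R)\ne w_u(R)$. By maximality,

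$$d:=\hat w_t(R)-\hat w_u(R)\ne0,\qquad\text{and hence}\qquad b:=\hat w_t(\{t,u\})+\hat w_u(\{t,u\})>0 .$$

Write $G=bB+dA$ with $B$ symmetric and $A$ antisymmetric. Define

$$A_j(a,a')=A(a,a')-A(a,j)-A(j,a'),\qquad e_j(a)=dA(a,j)-(2-b)B(a,j).$$

The matrix $A_j$ is antisymmetric, and its $j$-th row and column vanish.

Steps $t$ and $u$ have the feature value main, and all other steps have aux. In $\mathcal P_j$, the teacher plays $j$ at main and $2$ at aux. The loss is $\frac12+\lambda L_j$, where

$$L_j=B(a_t,a_u)+\mathbf 1\big[a_s=1\text{ for all }s\in R\setminus\{t,u\}\big]\,A_j(a_t,a_u)+e_j(a_t).$$

With $\lambda=\frac12(1+3/b+3/|d|)^{-1}$, the loss lies in $[0,1]$.

An action at aux affects only the indicator. Given $S$, the factor $A_j(a_t,a_u)$ has mean zero. Indeed, it vanishes if the teacher acts at $t$ or $u$, and otherwise its mean is $y^\top A_jy=0$. So all actions at aux cost the same.

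Now sum the costs of action $a$ at steps $t$ and $u$, dropping terms that do not depend on $a$.

- The first term of $L_j$ contributes $b(By)_a+(2-b)B(a,j)$.
- The second term vanishes unless $S\supseteq R$. It contributes $\hat w_t(R)(A_jy)_a+\hat w_u(R)(A_j^\top y)_a=d(A_jy)_a$. Up to a constant, this is $d(Ay)_a-dA(a,j)$.
- The third term contributes $e_j(a)$.

The total is $(Gy)_a$, which proves the first claim. The second follows from (2) and telescoping. ∎

### 5.1 Proof of Theorem 2

Start a conservative learner from the policy that always plays $1$. By Lemma 2 and induction, it never moves at aux, and it produces the same sequence $\pi_{y_1},\pi_{y_2},\dots$ on every $\mathcal P_j$.

**(a)** Take the rock-paper-scissors matrix

$$G=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},$$

and let $y^*$ be the uniform distribution. The vector $Gy$ has coordinate sum zero, is orthogonal to $y-y^*$, and has norm $\sqrt3\,\|y-y^*\|$. Adding a constant to all costs does not affect the projection.

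If $y_n-\gamma_n\lambda Gy_n$ lies in the simplex, orthogonality gives $\|y_{n+1}-y^*\|\ge\|y_n-y^*\|$. Otherwise $y_{n+1}$ lies on the boundary of the simplex, at distance at least $1/\sqrt6$ from $y^*$. Since $y_1$ is a vertex, $\|Gy_n\|^2\ge1/2$ for all $n$.

A vector in $\mathbb R^3$ with coordinate sum zero and least coordinate $-m$ has squared norm at most $6m^2$. So in every round, some $j$ has $(Gy_n)_j\le-1/4$. One of the three values of $j$ occurs with upper density at least $1/3$. Since $y^\top Gy=0$, the corresponding $\mathcal P_j$ proves the claim with $\epsilon_w=\lambda/4$.

**(b)** Suppose that on each $\mathcal P_j$, at most $Q$ rounds have $J(\pi_n)>J(\rho)+\lambda\epsilon$. We can simulate the learner from $G$. Among its first $KQ+1$ rounds, one gives a $y$ with

$$y^\top Gy-\min_j(Gy)_j\le\epsilon .\tag{4}$$

An efficient learner therefore solves (4) in time polynomial in the size of $G$ and in $1/\epsilon$.

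Finding a $1/m$-approximate Nash equilibrium of an $m\times m$ game with payoffs in $[0,1]$ is PPAD-hard (Chen et al., 2009). The standard symmetrization reduces this to (4), as follows. Rescale the game to have cost matrices $U,V$ with entries in $[-1,-\frac12]$, and let

$$G=\begin{pmatrix}0&U\\V^\top&0\end{pmatrix},\qquad y=\big(qx,(1-q)z\big),$$

where $x$ and $z$ are distributions. We have $y^\top Gy\ge-2q(1-q)$ and $\min_j(Gy)_j\le-\frac12\max(q,1-q)$. For $\epsilon<1/5$, inequality (4) thus forces $1/8<q<7/8$. The left side of (4) is at least $q(1-q)$ times the sum of the two players' regrets at $(x,z)$. So $(x,z)$ is a $10\epsilon$-equilibrium of the rescaled game, and $\epsilon=1/(20m)$ suffices. ∎

### 5.2 Proof of Theorem 3

We prove the bound $4T^2\sum_S\mu(S)$ for the update of Algorithm 1 under any symmetric scheme.

Given the past, $\hat C(\sigma)$ is an average of $m_n$ independent variables in $[0,T]$ with mean $C(\sigma\mid\pi_n)$. By Hoeffding's inequality and a union bound, the error is at most $\tau_n/2$ for all $\sigma\in\Pi$, except with probability $\delta/(2n^2)$. By linearity the same then holds on $\operatorname{co}\Pi$. With probability at least $1-\delta$, this is true in every round.

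On that event, $g_n\ge(\operatorname{gap}(\pi_n)-3\tau_n)_+$. If $g_n=0$, the policy does not move. If $g_n>0$, then $C(\pi_n\mid\pi_n)-C(\sigma_n\mid\pi_n)\ge g_n$. In either case, Lemma 1 with $R=1$ gives

$$P(\pi_{n+1})\le P(\pi_n)-\frac{g_n^2}{4T^2}.$$

Summing over $n$ and using $0\le P\le\sum_S\mu(S)$ proves the bound. For Algorithm 1, Equation (1) gives $\sum_S\mu(S)=\beta H_T+1-\beta\le H_T$. ∎

### 5.3 Proof of Theorem 4

**(i) ⇔ (ii).** The weight (1) is the probability that $S$ consists of $t$ and its predecessors in a uniformly random ordering of $[T]$. So the uniform scheme telescopes, and it is plainly symmetric. For any symmetric scheme and nonempty $S$, the coefficient of $v(S)$ in $D(v)$ is

$$|S|\,\mu(S)-\sum_{t\notin S}\mu(S\cup t).$$

Telescoping prescribes these coefficients, and they determine $\mu$ by downward induction on $|S|$.

**(ii) ⇒ (iii).** Use the step size $1/(KT^2)$. Let $\pi'$ be the successor of $\pi$, and put $\Delta=\pi'-\pi$. The optimality condition for the projection is

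$$\langle c,\pi'-\sigma\rangle\le KT^2\langle\Delta,\sigma-\pi'\rangle\qquad\text{for all }\sigma\in\operatorname{co}\Pi .$$

It implies

$$\operatorname{gap}(\pi)\le\big(\|c\|+KT^2\operatorname{diam}(\operatorname{co}\Pi)\big)\,\|\Delta\|.\tag{5}$$

Taking $\sigma=\pi$ also gives $\langle c,\Delta\rangle\le-KT^2\|\Delta\|^2$. Apply Lemma 1 to $\pi$ and $\pi'$, with $\alpha=1$ and $R^2\le K\|\Delta\|^2/4$. It shows that $P$ falls by at least $\frac34KT^2\|\Delta\|^2$. Since $P$ is bounded, $\Delta\to0$. So the gap tends to zero by (5), and (3) gives the claim.

**(ii) ⇒ (iv).** Run the update of Algorithm 1 with exact costs and $\tau_n=1/n$. Let $\sigma_n$ copy $\pi_n$ at feature values where $\pi_n$ has zero relative cost, and play a cheapest action elsewhere. This policy minimizes the cost, and the resulting learner is conservative. Each $\alpha_n$ is a multiple of $1/(2nT^2)$, so the entries of $\pi_n$ have $O(n\log(nT))$ bits. By Section 5.2 and (3), at most $6/\epsilon+16T^2H_T/\epsilon^2$ rounds have $J(\pi_n)>J(\rho)+\epsilon$.

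**(iii) or (iv) ⇒ (ii).** If $w$ does not telescope, start at the deterministic fixed point of Theorem 1. It is worse than the teacher, and a conservative learner never leaves it. If $w$ telescopes but is not symmetric, apply Theorem 2. ∎

### 5.4 Proof of Theorem 5

An *arc* from step $t$ to step $u\ne t$ is a triple $(t,u,S)$ with $t,u\in S$ and $w_u(S)>0$. Its *ratio* is $w_t(S)/w_u(S)$. A scheme is symmetric exactly when every ratio is one. It is reversible exactly when the ratios multiply to one along every closed walk of arcs.

**The easy cases.** For symmetric $w$, use the exact-cost algorithm of Section 5.3. Since $\sum_S\mu(S)\le T$, Section 5.2 shows that it reaches gap $\epsilon$ within $O(T^3/\epsilon^2)$ rounds.

Now let $w$ be reversible and the problem untied. Call the strongly connected components of the arc graph *blocks*, and order them so that arcs never lead to an earlier block.

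In a block $\mathcal B$, fix a root. Let $\omega_t$ be the product of the ratios along a walk from $t$ to the root. By reversibility, $\omega_t$ is positive and independent of the walk. Every arc from $t$ to $u$ within $\mathcal B$ then has ratio $\omega_t/\omega_u$. Hence there are numbers $\mu_{\mathcal B}(S)\ge0$ with

$$w_t(S)=\omega_t\,\mu_{\mathcal B}(S)\qquad\text{for all }t\in S\cap\mathcal B.\tag{6}$$

Put $P_{\mathcal B}=\sum_{S\cap\mathcal B\ne\emptyset}\mu_{\mathcal B}(S)J_S$. Replacing the classifier of $\pi$ at a step $t\in\mathcal B$ by that of $\sigma$ changes $P_{\mathcal B}$ by exactly $\big(C_t(\sigma\mid\pi)-C_t(\pi\mid\pi)\big)/\omega_t$.

Start from a deterministic policy and treat the blocks in order. Within a block, replace one classifier at a time by a best deterministic one, as long as this gains more than $\epsilon/T$ in its own cost. The range of $P_{\mathcal B}$ is bounded in terms of $w$, so this takes $O_w(1/\epsilon)$ replacements. The costs at step $u$ involve only steps with an arc to $u$, so later blocks do not disturb earlier ones. The final gap is at most $\epsilon$. With $\epsilon=0$, the process still ends because $\Pi$ is finite, and it ends at a deterministic fixed point.

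**Membership in PPAD.** The gradient descent map is a polynomial-time computable self-map of a product of simplices, with a polynomial Lipschitz constant. Finding a point that such a map moves by at most a given amount is in PPAD (Etessami and Yannakakis, 2010). Inequality (5) holds for every scheme and turns such a point into a solution.

It remains to prove the negative statements.

**Arcs with small ratio.** If $w$ is not reversible, there is a closed walk of $k\ge2$ arcs whose ratios $r_1,\dots,r_k$ have product less than one. (If the product exceeds one, reverse the walk.) For part (a), if $w$ is not symmetric, take $k=1$ and a single arc with $r_1<1$. In both cases, extend the list of arcs periodically. Choose rational constants $\theta_i>0$, also of period $k$, and $\eta\in(0,\frac18]$ such that

$$r_i\le(1-2\eta)\theta_i,\qquad\theta:=\theta_1\cdots\theta_k<1 .$$

**Networks.** The actions are $-1$, $0$ and $1$. The teacher always plays $0$. For now the learner may play only $\pm1$; we remove this restriction at the end. The feature values are the nodes of a network, together with one dummy value for each step. There are two kinds of input.

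- A *link* of type $i$ and force $\phi$ from node $z$ to node $z'$ uses the $i$-th arc $(t,u,S)$. It shows $z$ at step $t$ and $z'$ at step $u$. Its score is $\phi\,a_ta_u/w_u(S)$ if the nonzero actions occur exactly on $S$, and zero otherwise.
- A *bias* $b$ at node $z$ shows $z$ at a step $t$ where $z$ already occurs. Its score is $b\,a_t$.

All other steps show their dummy value. The $M$ inputs are equally likely. The loss is $\frac12-\text{score}/(2Z)$, where $Z$ is the largest absolute score.

Let $y_z$ be the mean action of a policy at $z$. Define the *field* $h_z$ as the sum of the following terms:

- the bias of $z$;
- $\phi\,y_{z'}$ for each link from some $z'$ into $z$;
- $r_i\phi\,y_{z'}$ for each link of type $i$ from $z$ to some $z'$.

The cost of action $a$ at $z$ is a constant minus $ah_z/(2MZ)$, and dummies are indifferent. Therefore

$$\operatorname{gap}=\frac1{2MZ}\sum_z\big(|h_z|-y_zh_z\big).\tag{7}$$

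**No deterministic fixed point.** For non-reversible $w$, form a ring $z_0\to z_1\to\dots\to z_k=z_0$. Link $j$ has type $j$. Its force is $\theta_{j+1}\cdots\theta_k$ for $j<k$, and $-1$ for $j=k$. The arcs form a closed walk, so this problem is untied.

For a deterministic policy, the incoming term of each field strictly exceeds the outgoing term in absolute value. At $z_k$ this uses $\theta<1$. A deterministic fixed point would thus need $y_{z_0}=\dots=y_{z_{k-1}}=-y_{z_0}$, which is impossible.

**Hardness.** We reduce from PURE-CIRCUIT, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a set of nodes and gates, with each node the output of exactly one gate. A solution assigns each node true, false or $\bot$, subject to two kinds of constraint.

- A NOR gate has two inputs and one output. The output must be true if both inputs are false, and false if either input is true.
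- A PURIFY gate has one input and two outputs. At least one output must differ from $\bot$. If the input is not $\bot$, both outputs must equal it.

For each gate and each of its inputs $z_0$, build a *wire* $z_0\to z_1\to\dots\to z_{L-1}$ through fresh nodes. If there are $W$ wires, let $L\ge2$ be the least multiple of $k$ with $2\theta^{L/k}\le1/(4W)$. Put

$$\phi_j=2\,\theta_{j+1}\cdots\theta_L\qquad(0\le j\le L).$$

Link $j$ of a wire has type $j$ and force $\phi_j$. Join $z_{L-1}$ to each output of the gate by a link of type $L$. This link has force $-1$ for NOR and $+1$ for PURIFY. Give a NOR output the bias $-1$, and give the two PURIFY outputs the biases $\frac12$ and $-\frac12$.

We have $L=O(\log W)$, and every $\phi_j$ lies between $\Omega(1/W)$ and $O(1)$. When the arcs form a closed walk, every node occurs at a single step, so the problem is untied.

Let $\xi=\min(\frac18,\eta\min_j\phi_j)$ and $\epsilon=\eta\xi/(2MZ)$. This $\epsilon$ is inverse polynomial. Given a policy with gap at most $\epsilon$, call $z$ true if $y_z\ge1-\eta$, false if $y_z\le-1+\eta$, and $\bot$ otherwise. By (7), a node is true if $h_z\ge\xi$ and false if $h_z\le-\xi$.

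Within a wire, the links leaving $z_j$ contribute at most $r_{j+1}\phi_{j+1}\le(1-2\eta)\phi_j$ in absolute value to its field. This includes the case $j=L-1$, because $\phi_L=2$. There are two consequences.

- If $z_{j-1}$ is true, then $h_{z_j}\ge\eta\phi_j$, so $z_j$ is true. The same holds for false. Wires therefore carry truth values to their ends.
- All the links leaving a circuit node contribute at most $W\phi_0\le\frac14$ in absolute value to its field.

Consider a NOR gate whose wires end in values $y$ and $y'$. Its output has a field within $\frac14$ of $-y-y'-1$. This field is at least $\frac12$ if both inputs are false, and at most $-\frac58$ if either is true.

Consider a PURIFY gate whose wire ends in $y$. Its outputs have fields within $\frac14$ of $y+\frac12$ and $y-\frac12$. The first output is true if $y\ge0$, and the second is false if $y\le0$. If the input is true, both fields are at least $\frac18$. If it is false, both are at most $-\frac18$. So every gate is satisfied.

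**Putting the teacher in the class.** Now let the learner play $0$ too, and replace the loss by

$$\ell'=\frac{\ell+2\,\#\{t:a_t=0\}}{2T+1}.$$

Features do not depend on earlier actions. So at every feature value that occurs, action $0$ costs at least $1/((2T+1)M)$ more than action $1$. A policy with gap at most $\epsilon'$ therefore plays $0$ with probability at most $\zeta=(2T+1)M\epsilon'$ at each such value.

Move this probability to action $1$. Each expected loss in the definition of the gap changes by at most $T\zeta$, so the gap grows by at most $2T^2\zeta$. The penalty is the same for all candidates that avoid $0$. Hence the new policy has gap at most $(2T+1)(\epsilon'+2T^2\zeta)$ in the original problem. This is at most $\epsilon$ for an inverse-polynomial $\epsilon'$, which completes the reduction. The case $\epsilon'=0$ transfers the ring example as well. ∎

### 5.5 Proof of Theorem 6

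We first show that the two stated properties amount to being reversible and telescoping. By Theorem 5(c), the first is equivalent to reversibility. By (3), telescoping implies the second.

Conversely, assume the second property. Take bit-string policies, the teacher $0\cdots0$, and the loss $v(\{t:a_t=1\})$. The policy $1\cdots1$ is a fixed point exactly when $D_t(v)\le0$ for all $t$. These inequalities must therefore imply $v([T])\le v(\emptyset)$, and by shifting and scaling they do so for all real $v$. Farkas' lemma gives

$$v([T])-v(\emptyset)=\sum_t\lambda_tD_t(v)$$

for some constants $\lambda_t\ge0$. Taking $v(S)=\mathbf 1[t\in S]$ shows that $\lambda_t=1$. So the scheme telescopes.

A weighted Shapley scheme telescopes along each run of its deletion process. Its arcs never lead to an earlier block, and an arc from $t$ to $u$ within a block has ratio $\omega_t/\omega_u$. So it is reversible.

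Finally, let $w$ be telescoping and reversible. Place the amount $w_t(S)$ on the edge from $S$ to $S\setminus t$. Telescoping says that this is a unit flow from $[T]$ to $\emptyset$. Take the blocks and weights of Section 5.4. If $w_u(S)>0$, every other member of $S$ has an arc to $u$, so $u$ lies in the last block that meets $S$. By (6), the flow out of $S$ is divided within that block in proportion to $\omega$. A unit flow in an acyclic graph is determined by these proportions, so $w$ is the corresponding weighted Shapley scheme. ∎
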